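# Combining Bags Is Optimal for Learning from Sublinearly Many Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), an instance-level predictor is trained on the average labels of bags of instances. Saket, Raghuveer and Ravindran (2022) bounded the instance-level loss using linear combinations of bags. Their guarantee needs the second moments of the bags, an isotropy condition, and more bags than the number $n$ of instances. We show that linear combinations of bags determine what *any* method can guarantee from fewer bags than instances. For every unknown bag distribution and every model class of log-size $d=o(n)$, we attain the best loss and regret bounds that such combinations can prove, up to a tolerance $\varepsilon$, from $o(n)$ sampled bags. Conversely, on each distribution whose small bags rarely share two instances, no method can certify a better bound from $o(n)$ bags. When the instance frequencies are roughly known, the number of bags required is $n^{1-1/t}d^{1/t}$ with $\log t=(1/\varepsilon)^{\Theta(1)}$. The exponential size of $t$ is unavoidable even for exact proportions and bags of size at most 16.

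## 1 INTRODUCTION

In *learning from label proportions* (LLP), training instances come in subsets called *bags*, and only the fraction of positive labels in each bag is reported. The learner must nevertheless predict the labels of single instances. Advertising platforms, hospitals and election authorities release data of this kind, and the learner rarely controls how the bags are formed.

Saket et al. (2022) asked for tight instance-level error bounds that are **a) distribution agnostic**, allowing correlated bag members, uneven membership and uneven bag sizes, and **b) model agnostic**. Their tool is the *generalized bag*, a linear combination of bags. When a semi-definite program built from the second moments of the bags is feasible, they sample isotropic generalized bags, on which the squared loss tracks the instance-level loss. This leaves three questions.

**1. Arbitrary Bags:** What can be guaranteed when the bag distribution is unknown and cannot be made isotropic?

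**2. Few Bags:** Their analysis uses at least order $n\log n$ bags for $n$ instances. Their Criteo experiment has about 36,000 bags for a training split of 36 million instances. What is possible with fewer bags than instances?

**3. Other Methods:** Linear combinations do not use the fact that labels are integers. Can another method do better?

We answer these questions for binary labels through the following contributions.

**A Bound for Every Bag Distribution:** Each generalized bag proves a bound on the loss of a predictor, and the best such bound is the value of a linear program (Section 3). We attain it, simultaneously for all predictors in a class, from $o(n)$ bags. Nothing is assumed about the sizes, overlaps or correlations of the bags, and the class need not fit the labels (Sections 4 and 5).

**Optimality of Combining Bags:** Fix any bag distribution whose small bags rarely share two instances. Every fractional solution of the linear program is imitated by a dataset with Boolean labels that $o(n)$ bags cannot distinguish from the given one. Generalized bags are therefore optimal on each such distribution, and not only in the worst case. With $O(n)$ bags they can be far from optimal (Sections 4 and 6).

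**The Number of Bags:** Our estimator combines up to $t=\exp(\mathrm{poly}(1/\varepsilon))$ overlapping bags at a time, given rough instance frequencies. We show that this is necessary. In our construction the proportions robustly identify the best predictor, yet trees of fewer than $\exp(\Omega(\varepsilon^{-1/3}))$ overlapping bags reveal nothing about it (Section 7).

## 2 PREVIOUS WORK

Early guarantees for LLP relied on generative or class-conditional models of the bags (Quadrianto et al. (2009); Patrini et al. (2014); Scott and Zhang (2020)). Yu et al. (2014) related proportion error to instance error under further conditions on the bags. Later guarantees have one of the following restrictions.

*Independent members.* Busa-Fekete et al. (2023, 2025), Li et al. (2024) and Applebaum et al. (2025) obtain sample sizes independent of $n$ when each bag consists of i.i.d. examples.

*Model assumptions.* Ma et al. (2026) allow dependent instances with conditionally independent labels, and leave instance-level consistency open.

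*Known moments and many bags*, as in Saket et al. (2022), the closest work on LLP.

Our linear program extends the ecological bounds of Duncan and Davis (1953) to overlapping bags. The principle that a basic linear program marks the limit of sublinear algorithms comes from constraint satisfaction. It is due to Yoshida (2011) for query algorithms, and to Fei et al. (2025), Azarmehr et al. (2026) and Singer et al. (2026) for streaming. Those theorems concern worst-case approximation of one number for constraints of fixed arity. Their algorithms explore neighborhoods or read the whole instance. Peng and Sohler (2018) recover local statistics of bounded-degree graphs from random edges, and Kapralov et al. (2020) show that estimating matching size needs almost linearly many random edges.

We also borrow two techniques. Kong and Valiant (2018) combine polynomial approximation with statistics of chains of samples to reach sample sizes of the form $n^{1-1/t}$ in regression. Our lower bounds use quiet planting (Krzakala and Zdeborová (2009)).

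In contrast to the work on constraint satisfaction, we have only random samples, bag sizes and degrees are unbounded, and the guarantee is uniform over a large class of predictors. Our lower bound holds at each given distribution.

## 3 GENERALIZED BAGS

The instances are indexed by $[n]$. Their features are known and their labels $y\in\{0,1\}^n$ are not. A *labeled bag* is a pair $R=(B,\alpha)$ with $\emptyset\ne B\subseteq[n]$ and $\alpha\in\{0,1/|B|,\dots,1\}$. The learner receives independent samples from a distribution $D$ on labeled bags. Several sources of bags are covered by taking their mixture.

Let $\bar u(B)$ be the average of $u\in\mathbb R^n$ over $B$, and put
$$\mathrm{res}_D(u)=\mathbb E\,|\bar u(B)-\alpha|,\qquad U_\eta=\{u\in[0,1]^n:\mathrm{res}_D(u)\le\eta\}.$$
For $\eta\in[0,1]$, we call $(D,y)$ an *$\eta$-dataset* if $y\in U_\eta$. The case $\eta=0$ is that of exact proportions.

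A *score* is a function
$$F(u)=\frac1n\sum_x\big[(1-u_x)F_x(0)+u_xF_x(1)\big],\qquad F_x(0),F_x(1)\in[-1,1].$$
For any loss with values in $[0,1]$, the instance-level loss $L_h$ of a predictor $h$ is a score. So is the difference of two such losses.

Following Saket et al. (2022), a *generalized bag* is a combination $\sum_Rw_RB$ with real weights, taken here over the support of $D$. Its characteristic vector is $\mathbf Z=\sum_Rw_R\mathbb 1_B$ and its reported count is $c_w=\sum_Rw_R|B|\alpha$. With $\|w\|=\max_R|w_R||B|/D(R)$, we have $|\mathbf Z^{\mathsf T}u-c_w|\le\|w\|\,\mathrm{res}_D(u)$. On every $\eta$-dataset, therefore,
$$F(y)\le c_w+\eta\|w\|+\sum_x\max\Big\{\frac{F_x(0)}n,\ \frac{F_x(1)}n-\mathbf Z_x\Big\}.\tag1$$
The *generalized-bag bound* $\Phi_\eta(F)$ is the infimum of the right side over $w$.

**Lemma 3.1.** *If $U_\eta\neq\emptyset$, then $\Phi_\eta(F)=\max_{u\in U_\eta}F(u)$.*

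*Proof.* The right side of (1) is the maximum over $u\in[0,1]^n$ of $F(u)+c_w-\mathbf Z^{\mathsf T}u+\eta\|w\|$. This expression is affine in $u$ and convex in $w$, so the minimax theorem applies. Its infimum over $w$ is $F(u)$ if $u\in U_\eta$, and $-\infty$ otherwise. □

A learner for a finite class $\mathcal H$ outputs a distribution $\pi$ on $\mathcal H$, whose loss is $L_\pi=\mathbb E_{h\sim\pi}L_h$. Its regret is $\mathrm{Reg}(\pi,u)=L_\pi(u)-\min_hL_h(u)$. The best regret bound that generalized bags can prove is
$$\mathrm{Reg}^*_\eta=\min_\pi\max_{h}\Phi_\eta(L_\pi-L_h)=\min_\pi\max_{u\in U_\eta}\mathrm{Reg}(\pi,u).$$

By Lemma 3.1, $\Phi_\eta(F)$ is concave and nondecreasing in $\eta$, with values in $[-1,1]$. Hence, if $U_{\eta/2}\ne\emptyset$ and $0<\varepsilon\le\eta/4$,
$$\Phi_{\eta+\varepsilon}(F)-\Phi_{\eta-\varepsilon}(F)\le16\varepsilon/\eta,\tag2$$
and the same holds for $\mathrm{Reg}^*$.

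## 4 LOSS BOUNDS

The *frequency* of instance $x$ is $p_x=\mathbb E[\mathbb 1\{x\in B\}/|B|]$, so $\sum_xp_x=1$. A *$\rho$-profile* is a vector $\mu$ with $\mu_x\ge\max(p_x,1/n)$ and $\sum_x\mu_x\le\rho$. Every distribution has a 2-profile. If no frequency exceeds $\rho/n$, the constant vector $\rho/n$ is a $\rho$-profile.

### 4.1 Attaining the bound

**Theorem 4.1.** *Let $\varepsilon\in(0,1/2)$, $1\le d\le n$, and let $\mathcal F$ be a family of at most $e^d$ scores. There is an algorithm that, for every $D$ with $U_\eta\neq\emptyset$, outputs with probability at least $1-\varepsilon$ numbers satisfying*
$$\Phi_\eta(F)\le\widehat\Phi(F)\le\Phi_{\eta+\varepsilon}(F)+\varepsilon\qquad\text{for all }F\in\mathcal F.$$

*(a) With no information about $D$, it uses $\gamma n+Cn^{1-1/t}d^{1/t}$ bags. Here $\gamma\in(0,1)$ is arbitrary, and $C,t$ depend only on $\varepsilon,\gamma$. In particular, $o(n)$ bags suffice when $d=o(n)$.*

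*(b) Given a $\rho$-profile, it uses $Cn^{1-1/t}d^{1/t}$ bags, where $C=C(\varepsilon,\rho)$ and $t\le\exp\big((\rho/\varepsilon)^{O(1)}\big)$.*

**Corollary 4.2.** *Let $|\mathcal H|\le e^d$. With sample sizes of the same form, a learner outputs $\hat\pi$ and $\hat r$ such that on every $\eta$-dataset, with probability at least $1-\varepsilon$,*
$$\mathrm{Reg}(\hat\pi,y)\le\hat r\le\mathrm{Reg}^*_{\eta+\varepsilon}+\varepsilon.$$

*Proof.* Let $s=\lceil4/\varepsilon^2\rceil$, and let $\Pi$ consist of the uniform distributions on $s$-tuples from $\mathcal H$. If $\pi'$ is formed by $s$ draws from $\pi$, each entry of $L_{\pi'}$ has standard deviation at most $1/(2\sqrt s)$. So some $\pi'\in\Pi$ has $\sup_u|L_{\pi'}(u)-L_\pi(u)|\le\varepsilon/2$.

Apply Theorem 4.1 with $\varepsilon/2$ to the scores $L_\pi-L_h$, for $\pi\in\Pi$ and $h\in\mathcal H$. There are at most $e^{(s+1)d}$ of them, and the proof of the theorem needs only log-size $O(n)$. Output the minimizer and the minimum of $\max_h\widehat\Phi(L_\pi-L_h)$ over $\Pi$. □

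For classifiers one may first pass to an $\varepsilon$-cover. Then $d$ is $O(\log(1/\varepsilon))$ times the VC dimension (Haussler (1995)).

As an example, suppose that proportions are exact and that $\mathbb E\,\bar v(B)^2\ge\sigma\|v\|_2^2/n$ for all $v$. Every $u\in U_\varepsilon$ then has $\|u-y\|_2^2/n\le\varepsilon/\sigma$, so $\mathrm{Reg}^*_\varepsilon\le2\sqrt{\varepsilon/\sigma}$. Thus a constant lower eigenvalue bound gives agnostic learning from $o(n)$ bags, without isotropy or known moments.

### 4.2 Optimality of the bound

Given $k$, let $q_j$ be the probability that two independent bags both have size at most $k$ and share at least $j$ instances.

**Theorem 4.3.** *For $\varepsilon\in(0,1/2)$ and $k\ge(4/\varepsilon)^4$ there is $c>0$ with the following property. Suppose that $q_1+m^2q_2\le c$ and $\ln(2|\mathcal F|)\le cn$. For every $u\in[0,1]^n$ there is a random pair $(D',y')$ with $y'\in\{0,1\}^n$ such that:*

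*(i) always, $\mathrm{res}_{D'}(y')\le\mathrm{res}_D(u)+\varepsilon$ and $|F(y')-F(u)|\le\varepsilon$ for all $F\in\mathcal F$;*

*(ii) the law of $m$ samples from $D'$, averaged over the pair, is within total variation distance $\varepsilon$ of $D^m$.*

*If all bags have size at most $k$ and $\mathrm{res}_D(u)=0$, then $\mathrm{res}_{D'}(y')=0$. If $mnq_2\le c$ and $\mu_x\ge\max(4p_x,1/n)$ for all $x$, the frequencies of $D'$ can also be kept below $\mu$.*

The condition on $q_1,q_2$ holds for all $m=o(n)$ when $q_1=o(1)$ and $q_2=O(n^{-2})$. This covers, for example, arbitrarily correlated counts of members drawn uniformly from a fixed number of clusters of size $\Theta(n)$. Large bags are unrestricted.

**Corollary 4.4.** *Assume the hypotheses of Theorem 4.3 for $\mathcal F=\{L_h:h\in\mathcal H\}$, and let $U_{\eta-\varepsilon}\ne\emptyset$. Consider any algorithm that uses $m$ bags.*

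*(a) Suppose it outputs an upper bound on $L_h(y)$ that is valid with probability $1-\varepsilon$ on every $\eta$-dataset. Then on $D$ its output is at least $\Phi_{\eta-\varepsilon}(L_h)-\varepsilon$ with probability at least $1-2\varepsilon$.*

*(b) Suppose it outputs $\hat\pi$ and $\hat r\in[0,1]$ such that $\mathrm{Reg}(\hat\pi,y)\le\hat r$ with probability $1-\varepsilon$ on every $\eta$-dataset. Then $\mathbb E_D\,\hat r\ge\mathrm{Reg}^*_{\eta-\varepsilon}-5\varepsilon$.*

*For $\eta=0$ and bags of size at most $k$, both claims hold with $0$ in place of $\eta-\varepsilon$.*

*Proof.* For (a), apply Theorem 4.3 to a maximizer of $L_h$ on $U_{\eta-\varepsilon}$. For (b), let $\pi=\mathbb E_D\hat\pi$ and choose $u\in U_{\eta-\varepsilon}$ with $\mathrm{Reg}(\pi,u)\ge\mathrm{Reg}^*_{\eta-\varepsilon}$. By (i) and (ii), the expected regret on the $\eta$-dataset $(D',y')$ is at least $\mathrm{Reg}^*_{\eta-\varepsilon}-3\varepsilon$. Passing from the regret to $\hat r$ loses $\varepsilon$, and returning to $D$ by (ii) loses another $\varepsilon$. □

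By (2), these bounds match Theorem 4.1 and Corollary 4.2 as $\varepsilon\to0$.

**Linearly Many Bags.** The restriction on $m$ is needed. Let $h=y=\mathbb 1_X$ with $|X|=n/3$. Each bag consists of a random member of $X$ and a random pair outside $X$. The vector equal to $0$ on $X$ and $1/2$ elsewhere lies in $U_0$. So $o(n)$ bags cannot certify that the perfect classifier $h$ has error below $2/3-\varepsilon$.

Now let a Boolean $y'$ have averages $a$ on $X$ and $b$ outside $X$. It matches a random bag with probability
$$a(1-b)^2+2(1-a)b(1-b)+O(1/n)\le a(1-b)+\tfrac{1-a}2+O(1/n).$$
This gives $L_h(y')=(1-a+2b)/3\le6\,\mathrm{res}_D(y')+O(1/n)$. Since $O(n/\varepsilon^2)$ bags estimate all $2^n$ Boolean residuals, they certify error $O(\varepsilon+1/n)$.

### 4.3 Optimality of the sample size

**Theorem 4.5.** *Let $r\ge6$ be even, $\varepsilon=(100r)^{-3}$ and $t=\lceil3^{r/2}/16\rceil$. There are $c_r,N_r>0$ such that the following holds for $d\ge1$, $N\ge N_r$ and $n=2r(4r+1)Nd$. For every learner using at most $c_rn^{1-1/t}d^{1/t}$ bags, there are a class of $2^d$ classifiers and a $0$-dataset with bags of size at most 16 such that, under the zero-one loss,*
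$$\mathrm{Reg}^*_\varepsilon\le1/100\qquad\text{but}\qquad\mathbb E\,\mathrm{Reg}(\hat\pi,y)\ge1/5.$$
*This holds even if the learner is given a 3-profile.*

## 5 ESTIMATING THE BOUND FROM SAMPLED BAGS

We prove Theorem 4.1. We run gradient ascent on a penalized linear program and approximate its value by a polynomial in $D$. The monomials are indexed by trees, and each can be estimated from overlapping bags in the sample.

Put $\Lambda=2/\varepsilon$ and $\Psi_\lambda(F)=\max_{u\in[0,1]^n}[F(u)-\lambda\,\mathrm{res}_D(u)]$. By the minimax theorem,
$$\min_{0\le\lambda\le\Lambda}[\Psi_\lambda(F)+\lambda\eta]=\max_u\big[F(u)-\Lambda(\mathrm{res}_D(u)-\eta)_+\big]\in[\Phi_\eta(F),\Phi_{\eta+\varepsilon}(F)].\tag3$$
The inclusion holds because the maximand is below $-1$ outside $U_{\eta+\varepsilon}$. The minimand is 1-Lipschitz in $\lambda$. Hence Algorithm 1 is correct whenever its estimates of $\Psi_\lambda(F)$ are accurate to $\varepsilon/4$.

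> **Algorithm 1** BOUND-LOSS
>
> 1. If no profile $\mu$ is given, draw $m_0=\lceil\gamma n\rceil$ bags. Set $N_x=\sum_i\mathbb 1\{x\in B_i\}/|B_i|$ and $\mu_x=(2N_x+8)/m_0$.
> 2. Draw $t$ blocks of $m$ fresh labeled bags.
> 3. For each $F$, and each $\lambda$ in a grid on $[0,\Lambda]$ of spacing at most $\varepsilon/4$, compute $\widehat\Psi_\lambda(F)$ from the polynomial of Lemma 5.2 and the estimates of Lemma 5.3.
> 4. Return $\widehat\Phi(F)=\min_\lambda[\widehat\Psi_\lambda(F)+\lambda\eta]+\varepsilon/4$.

### 5.1 Unknown frequencies

Write $s_x=p_x/\mu_x$. We call $\mu$ *$\kappa$-admissible* if all $\mu_x\ge1/n$ and $\sum_x\mu_xe^{s_x}\le\kappa$. A $\rho$-profile is $3\rho$-admissible and has $s_x\le1$.

**Lemma 5.1.** *The vector in Step 1 is $74/(\gamma\varepsilon)$-admissible with probability at least $1-\varepsilon/2$.*

*Proof.* Let $\theta=m_0p_x=\mathbb EN_x$. If $N_x>\theta/2$, then $s_x\le1$. The opposite event has probability at most $e^{-\theta/8}$ by the Chernoff bound. On it, $s_x\le\theta/8$ and $\mu_x\le(\theta+8)/m_0$. Hence
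$$\mathbb E\,\mu_xe^{s_x}\le\big[e(2\theta+8)+\theta+8\big]/m_0.$$
The sum over $x$ is at most $37/\gamma$, and Markov's inequality finishes the proof. □

Fix a $\kappa$-admissible $\mu$. For functions on instances, inner products and $L^q$ norms are taken with respect to $\mu$. For functions on labeled bags they are taken with respect to $D$. Write $F(u)=F(0)+2\langle f,u\rangle$, where
$$f_x=\frac{F_x(1)-F_x(0)}{2n\mu_x}\in[-1,1].$$

### 5.2 Tree polynomials

Let $e(x,R)=\mathbb 1\{x\in B\}/(|B|\mu_x)\in[0,n]$. Define the adjoint operators
$$(\mathbf Au)(R)=\sum_x\mu_xe(x,R)u_x=\bar u(B),\qquad(\mathbf A^*v)_x=\mathbb E[e(x,R)v(R)].$$
Jensen's inequality gives $|\mathbf Au|^q\le\mathbf A|u|^q$ and $|\mathbf A^*v|^q\le s^{q-1}\mathbf A^*|v|^q$ for $q\ge1$. By Cauchy–Schwarz,
$$\|\mathbf Au\|_q^q\le\|s\|_2\|u\|_{2q}^q,\qquad\|\mathbf A^*v\|_q^q\le\Big(\sum_x\mu_xs_x^{2q-1}\Big)^{1/2}\|v\|_{2q}^q.\tag4$$
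The factors involving $s$ are bounded in terms of $q$ and $\kappa$.

An *expression* is a function on instances or on labeled bags built from constants, $f$ and $\alpha$ by sums, products, $\mathbf A$ and $\mathbf A^*$. By (4) and Hölder's inequality, each $L^q$ norm of a fixed expression is bounded uniformly over all $\kappa$-admissible inputs $(n,D,\mu,f)$.

A *tree polynomial* is a sum of integrals of expressions. On expansion, it is a linear combination of *monomials* $\mathbb E\,K_f(R_1,\dots,R_j)$, where the $R_b\sim D$ are independent and
$$K_f(R_1,\dots,R_j)=\sum_{x_1,\dots,x_l}\ \prod_{a=1}^l\mu_{x_a}f_{x_a}^{i_a}\prod_{b=1}^j\alpha_b^{i'_b}\prod_{ab\in\Gamma}e(x_a,R_b).\tag5$$
Here $\Gamma$ is a bipartite tree with $l$ instance nodes and $j$ bag nodes, and the exponents are nonnegative integers. Indeed, a product glues two rooted trees at their roots, while $\mathbf A$ and $\mathbf A^*$ add a new root. The *degree* is the largest $j$ that occurs.

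**Lemma 5.2.** *For $\delta\in(0,1)$ and $\lambda\in[0,\Lambda]$ there is a tree polynomial, depending only on $\delta,\lambda,\Lambda,\kappa$, that is within $2\delta$ of $\Psi_\lambda(F)-F(0)$ on all $\kappa$-admissible inputs. If only inputs with $s\le1$ are considered, its degree can be taken to be $\exp((\kappa\Lambda/\delta)^{O(1)})$.*

*Proof.* Bernstein polynomials approximate Lipschitz functions on an interval at a polynomial rate and respect their range. Applying this to a steep ramp gives a polynomial $g$ of degree $(\Lambda/\delta)^{O(1)}$ with $|g(z)|\le1$ and $zg(z)\ge|z|-\delta/\Lambda$ on $[-1,1]$.

For $u\in[0,1]^n$ put $z=\mathbf Au-\alpha$ and
$$J(u)=2\langle f,u\rangle-\lambda\,\mathbb E|z|,\quad\tilde J(u)=2\langle f,u\rangle-\lambda\,\mathbb E[zg(z)],\quad G(u)=2f-\lambda\mathbf A^*g(z).$$
Let $u^*$ maximize $J$, so that $J(u^*)=\Psi_\lambda(F)-F(0)$. The two properties of $g$ give
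$$\tilde J(u)-\delta\le J(u^*)\le\tilde J(u)+\langle G(u),u^*-u\rangle.\tag6$$
Also $|G|\le\Lambda(1+s)$, so $\|G\|_2^2\le2\Lambda^2\kappa$.

Set $\beta=\delta/(3\Lambda^2\kappa)$, $\zeta=\beta\delta/(3\kappa)$ and $T=\lceil2\kappa/(\beta\delta)\rceil$. Let $\mathrm{clip}$ be the projection onto $[0,1]$. Starting at $u^0=0$, iterate
$$u^{i+1}=\chi\big(u^i+\beta G(u^i)\big)$$
coordinatewise. Here $\chi$ is any function that lies in $[0,1]$, and within $\zeta$ of $\mathrm{clip}$, at the arguments that occur. Then
$$\|u^{i+1}-u^*\|_2^2\le\|u^i+\beta G(u^i)-u^*\|_2^2+2\zeta\kappa.$$
Expanding and telescoping,
$$\frac1T\sum_{i<T}\langle G(u^i),u^*-u^i\rangle\le\frac{\kappa}{2\beta T}+\beta\Lambda^2\kappa+\frac{\zeta\kappa}\beta\le\delta.$$
By (6), the average $\frac1T\sum_{i<T}\tilde J(u^i)$ is within $\delta$ of $J(u^*)$. It remains to approximate this average by a tree polynomial.

*The case $s\le1$.* All arguments of $\chi$ lie in $[-1,2]$, so we may take $\chi$ to be a polynomial of degree $O(\zeta^{-2})$. The average is then itself a tree polynomial. One iteration raises the degree from $j$ to at most $(1+j\deg g)\deg\chi$, which gives the stated bound.

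*The general case.* Take $\chi=\mathrm{clip}$. Call a function, defined for each admissible input, *approximable* if for every $q<\infty$ it is an $L^q$ limit of expressions, uniformly over those inputs. By (4) and Hölder's inequality, approximable functions are closed under sums, products, $\mathbf A$ and $\mathbf A^*$.

We claim that if $v$ is approximable and $|v|\le2(1+s)$, then $\mathrm{clip}(v)$ is approximable. We use Bernstein's weighted approximation theorem (Lubinsky (2007), Section 1): for every bounded continuous $\phi$ and all $a,\delta'>0$, some polynomial $P$ satisfies $|\phi(z)-P(z)|\le\delta'e^{a|z|}$ on $\mathbb R$. With $\phi=\mathrm{clip}$ and $a=1/(2q)$,
$$\|\mathrm{clip}(v)-P(v)\|_q^q\le(\delta')^q\sum_x\mu_xe^{1+s_x}\le(\delta')^qe\kappa.$$
Since $P(v)$ is approximable, the claim follows.

The claim applies to $v=u^i+\beta G(u^i)$. By induction all iterates are approximable, and so are the integrands of $\tilde J(u^i)$. Approximating these in $L^1$ completes the proof. □

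### 5.3 Bounding the sample size

We estimate a monomial by averaging (5) over all $m^j$ choices of one labeled bag from each of the first $j$ blocks. This average factorizes along $\Gamma$. For fixed $f$ it takes time linear in $n$ plus the total size of the sampled bags.

**Lemma 5.3.** *Fix a monomial with $j\ge1$ bag nodes and at most $e^d$ vectors $f\in[-1,1]^n$, where $d\ge1$. With probability at least $1-\delta$, the estimation error is at most*
$$C\sqrt{d\,(1+n/m)^{j-1}/m}$$
*for all these vectors, where $C$ depends only on $\Gamma,\kappa,\delta$.*

*Proof.* Let $\bar K$ be (5) with all exponents zero. It does not depend on $f$, and $|K_f|\le\bar K$.

For a kernel $K$, let $S_i(K)$ be its average when the first $i$ arguments range over their blocks and the others are drawn from $D$. The error is $\sum_{i=1}^j\Delta_i(K_f)$, where $\Delta_i=S_i-S_{i-1}$. Let $X_K(R)$ be the average defining $S_i(K)$ with the $i$th argument fixed to $R$. Given the earlier blocks, $S_i(K)$ is a mean of $m$ independent copies of $X_K(R)$, with expectation $S_{i-1}(K)$.

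Expand $\mathbb EX_{\bar K}^2$ over pairs of index tuples. A fraction at most $m^{-a}$ of the pairs agree on exactly a prescribed set of $a$ blocks. For such a pair, the expectation has the form (5) for two copies of $\Gamma$ glued at $a+1$ bag nodes. This connected graph becomes a tree after deleting $a$ edges. Each deleted factor is at most $n$, and the remaining tree has bounded value by (4). Therefore
$$\mathbb EX_{\bar K}^2\le V:=C'(1+n/m)^{j-1}.$$

Put $\delta'=\delta/(3j)$. By Markov's inequality, the conditional second moment of $X_{\bar K}$ is at most $V/\delta'$ except with probability $\delta'$. By Chebyshev's inequality, $|\Delta_i(\bar K)|\le\sqrt{V/(m\delta')}$ except with probability $\delta'$.

A mean of $m$ independent copies of a variable $X\ge0$ falls $\theta$ below its expectation with probability at most $\exp(-m\theta^2/(2\mathbb EX^2))$ (Maurer (2003)). Apply this conditionally to the kernels $\bar K\pm K_f$, which lie between $0$ and $2\bar K$. Except with a further probability $\delta'$, all of them satisfy
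$$\Delta_i(\bar K\pm K_f)\ge-\sqrt{8V(d+\ln(2/\delta'))/(m\delta')}.$$
Subtracting $\Delta_i(\bar K)$ bounds $|\Delta_i(K_f)|$. Summing over $i$ proves the lemma. □

*Proof of Theorem 4.1.* Apply Lemma 5.2 with $\delta=\varepsilon/16$ at each grid point, and let $t$ be the largest degree. The monomials and their coefficients depend only on $\varepsilon$ and $\kappa$. If $m\ge C_0n^{1-1/t}d^{1/t}$ and $d=O(n)$, then
$$d(1+n/m)^{t-1}/m\le2^{t-1}\max\{d/m,\ dn^{t-1}/m^t\},$$
which tends to $0$ as $C_0\to\infty$. For large $C_0$, Lemma 5.3 therefore estimates all the polynomials within $\varepsilon/8$, with probability at least $1-\varepsilon/2$. The theorem follows from (3), together with Lemma 5.1 in case (a). □

## 6 PLANTING FRACTIONAL LABELS

### 6.1 A planting lemma

Let the instances have independent, finitely valued *states* $\xi=(\xi_x)$ with joint law $P$. Give each $R$ in the support of $D$ an *active set* $A_R\subseteq[n]$ and a weight $\psi_R(\xi)\ge0$ that depends only on the states in $A_R$. We require
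$$\mathbb E[\psi_R\mid\xi_x]=1\quad\text{for every }x.\tag7$$
A sample $\mathbf R=(R_1,\dots,R_m)$ is a *forest* if the incidence graph between its active sets and the instances has no cycle. Define
$$M(\xi,\mathbf R)=\mathbb 1\{\mathbf R\text{ is a forest}\}\,P(\xi)\prod_iD(R_i)\psi_{R_i}(\xi).$$
For any distribution $D'$ on the same support, let $q(D')=\mathbb E\,|A\cap A'|(|A\cap A'|-1)$, where $A,A'$ are the active sets of two independent draws.

**Lemma 6.1.** *(a) For each forest, $\sum_\xi M(\xi,\mathbf R)=D^m(\mathbf R)$.*

*(b) Let $0\le\tilde\psi_R\le\psi_R$, $Z=\mathbb E_R\tilde\psi_R(\xi)$ and $D_\xi(R)=D(R)\tilde\psi_R(\xi)/Z$. Let $\gamma\le1/4$, and let $\mathcal G$ be an event of $P$-probability at least $1-\gamma$ on which $Z\ge1-\gamma/m$ and $m^2q(D_\xi)\le\gamma$. Let $Q$ be the joint law of $\xi\sim P(\cdot\mid\mathcal G)$ and $\mathbf R\sim D_\xi^m$. Then $\sum\min(Q,M)\ge1-3\gamma$.*

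*Proof.* (a) Some active set of a forest meets the union of the others in at most one instance. By (7), integrating out its remaining instances removes its weight. Induction gives $\mathbb E\prod_i\psi_{R_i}=1$.

(b) Fix $\xi\in\mathcal G$. Let $\mathbf C$ have zero diagonal and off-diagonal entries $\Pr_{D_\xi}[x,x'\in A_R]$. Then $\|\mathbf C\|_F^2=q(D_\xi)$. The expected number of cycles in the sample is at most
$$\sum_{l\ge2}\frac{m^l\,\mathrm{tr}\,\mathbf C^l}{2l}\le\sum_{l\ge2}\frac{\gamma^{l/2}}{2l}\le\gamma.$$
So forests have $Q$-probability at least $1-\gamma$. For a forest and $\xi\in\mathcal G$, we have $M\ge P(\mathcal G)Z^mQ\ge(1-2\gamma)Q$. □

### 6.2 Proof of Theorem 4.3

Let $\gamma=\varepsilon/4$, and let the states be independent with $\xi_x\sim\mathrm{Ber}(u_x)$. A bag of size above $k$ gets $A_R=\emptyset$ and $\psi_R=1$.

For the other bags we use dependent rounding (Gandhi et al. (2006), applied to a star). It provides a law $\nu_R$ on $\{0,1\}^B$ with three properties:

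- its marginals are $u_x$;
- its sum is always the floor or the ceiling of $\sum_{x\in B}u_x$;
- for each $I\subseteq B$ and $b\in\{0,1\}$, we have $\nu_R(\xi_x=b\ \forall x\in I)\le\prod_{x\in I}\nu_R(\xi_x=b)$.

Let $A_R=B$, and let $\psi_R$ be the density of $\nu_R$ with respect to $P$. The first property gives (7). Since $|B|\alpha$ is an integer, the second gives
$$\mathbb E\big[\psi_R\,|\bar\xi(B)-\alpha|\big]=|\bar u(B)-\alpha|.\tag8$$
Apply the third to the ones and to the zeros of a pattern $a$, and multiply. This gives $\nu_R(a)^2\le P(\xi|_B=a)$, and so $\mathbb E\psi_R^2\le2^k$.

Write $q=q(D)\le k^2q_2$. By (7), two weights are uncorrelated unless their active sets share two instances. Hence $\mathbb E_R\psi_R$ has mean 1 and variance at most $2^kq$.

*Preserving a profile.* If no profile is to be preserved, take $\tilde\psi=\psi$. Otherwise let $\hat p_x=\mathbb E_R[\psi_R\mathbb 1\{x\in B\}/|B|]$. It has mean $p_x$, and $\sum_x\mathrm{Var}\,\hat p_x\le2^kq$. Call $x$ *overloaded* if $\hat p_x>\mu_x/2$. In that case $\hat p_x-p_x\ge\max(\hat p_x/2,\mu_x/4)$, so $\hat p_x\le8n(\hat p_x-p_x)^2$.

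Set $\tilde\psi_R=0$ if $A_R$ contains an overloaded instance, and $\tilde\psi_R=\psi_R$ otherwise. The expected mass removed is at most $8kn2^kq$. An overloaded instance now lies only in large bags, whose weights are unchanged. So all frequencies of $D_\xi$ are at most $\mu$ whenever $Z\ge1/2$.

*The good event.* Let $\mathcal G$ be the intersection of the following five events.

1. $Z\ge1-\gamma/m$. By Markov's inequality, this fails with probability at most $(m/\gamma)(\sqrt{2^kq}+8kn2^kq)$. The second term is present only if a profile is preserved.
2. $m^2\,\mathbb E_{R,R'}[\psi_R\psi_{R'}|A\cap A'|(|A\cap A'|-1)]\le\gamma/4$. This fails with probability at most $4m^22^kq/\gamma$. With event 1, it implies $m^2q(D_\xi)\le\gamma$.
3. $\mathbb E_R[\psi_R|\bar\xi(B)-\alpha|\mathbb 1\{|B|\le k\}]$ exceeds its mean by at most $\gamma$. Disjoint bags contribute independently, so this fails with probability at most $2^kq_1/\gamma^2$.
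4. $|F(\xi)-F(u)|\le\gamma$ for all $F\in\mathcal F$. By Hoeffding's inequality, this fails with probability at most $2|\mathcal F|e^{-\gamma^2n/2}$.
5. $\mathbb E_R[|\bar\xi(B)-\bar u(B)|\mathbb 1\{|B|>k\}]\le\gamma$. The mean is at most $1/(2\sqrt k)$, so this fails with probability at most $\gamma/2$.

The first four bounds tend to zero with $c$; for the fourth, note that $n\ge(\ln2)/c$. So $P(\mathcal G)\ge1-\gamma$ when $c$ is small.

Take $y'=\xi\sim P(\cdot\mid\mathcal G)$ and $D'=D_\xi$. Lemma 6.1 gives (ii). By (8) and events 1, 3 and 5,
$$\mathrm{res}_{D'}(y')\le\frac{\mathrm{res}_D(u)+2\gamma}{1-\gamma}\le\mathrm{res}_D(u)+\varepsilon.$$
Together with event 4, this gives (i). Finally, if all bags have size at most $k$ and $\mathrm{res}_D(u)=0$, then (8) shows that $y'$ matches every bag of positive weight. □

## 7 HOW MANY BAGS MUST BE COMBINED

We prove Theorem 4.5, starting with $d=1$. The instances form $r+1$ layers. Labels are revealed in the first layer and are needed in the last. Consecutive layers are linked by bags in such a way that a single instance on one side is uncorrelated with a single instance on the other. Information must therefore branch each time it crosses a link. On the other hand, a rare hidden state amplifies any disagreement between the two layers. Because fractional labels are bounded, this forces the layers to agree.

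Throughout, $r$ is fixed, $J=4r$, and asymptotic notation refers to $N\to\infty$. We call $\tilde y_x=2y_x-1$ the *sign* of $x$.

### 7.1 The bag distribution

**Hidden States.** Let $\omega=(\sigma,\tau)$ consist of two independent sequences indexed by $j\in[J]$.

- To draw $\sigma$, choose a uniform sign $b$. Then choose the $\sigma_j\in\{\pm1\}$ independently with means $bj/J$.
- With probability $1/(4J^2)$, let $\tau_j=2b'j$ for all $j$, where $b'$ is a uniform sign. Otherwise let the $\tau_j\in\{0,\pm2\}$ be independent and symmetric, with second moments $(1-j^2/J^2)/(1-1/(4J^2))$.

The law $\varpi$ of $\omega$ is symmetric under negation, and $|\tau_J|=2J$ with probability $1/(4J^2)$. Both sequences have mean zero, unit variances and covariances $jl/J^2$ for $j\neq l$.

Put $\sigma_0=\tau_0=0$, let $\Delta$ denote the backward difference, and define
$$\mathrm{in}_j=(-1)^{j+1}(\Delta\sigma_j+\Delta\tau_j),\qquad\mathrm{out}_j=(-1)^{j+1}(\Delta\sigma_j-\Delta\tau_j).$$
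Since $\sigma$ and $\tau$ are independent with equal covariance matrices,
$$\mathbb E[\mathrm{in}_j\,\mathrm{out}_l]=0\quad\text{for all }j,l.\tag9$$
Let $\ell_1=3$ and $\ell_j=6$ for $j\ge2$. Both $\mathrm{in}_j$ and $\mathrm{out}_j$ lie in $[-\ell_j,\ell_j]$ and have the parity of $\ell_j$.

**Instances.** There are layers $X_0,\dots,X_r$ and auxiliary groups $V_{i,j}$ for $i\in[r]$, $j\in[J]$. Each has $N$ instances, except that $X_r$ has $r(J+1)N=n/2$. All states are independent. The state of a layer instance is its sign, which is uniform. An instance of $V_{i,j}$ has a state $\omega\sim\varpi$ and sign $(-1)^j\sigma_j$.

**Bags.** A template distribution $D$ chooses uniformly among $K=rJ+1$ kinds of bags. One kind is a uniform singleton from $X_0$. A bag of kind $(i,j)$ is a union of uniformly random subsets:

- two instances of $V_{i,j}$, and two of $V_{i,j-1}$ if $j\ge2$;
- $\ell_j$ instances of $X_{i-1}$, called its *inputs*;
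- $\ell_j$ instances of $X_i$, called its *outputs*.

Every bag has size at most 16.

Singletons get weight 1 and an empty active set. For a bag of kind $(i,j)$, all members are active, and $\psi_R$ is the density of the following law. Draw $\omega\sim\varpi$ and give it to all auxiliary members. Then draw the input signs uniformly subject to having sum $\mathrm{in}_j(\omega)$, and independently the output signs subject to having sum $\mathrm{out}_j(\omega)$. By symmetry this law preserves each marginal, so (7) holds.

The signs in such a bag sum to $2(-1)^j\Delta\sigma_j+\mathrm{in}_j+\mathrm{out}_j=0$. Our dataset is $D_\xi$ from Lemma 6.1, with $\tilde\psi=\psi$. Singletons report their label and all other bags report $1/2$, so the proportions are exact.

Let $m_1=\lfloor c'N^{1-1/t}\rfloor$ for a small $c'>0$, and let $\gamma=1/1000$. Let $\mathcal G$ be the event that $Z\ge1-\gamma/m_1$ and that, in each group, the empirical frequency of each state is within $N^{-1/3}$ of its probability. The weights are bounded and $q(D)=O(N^{-2})$. Hence $\mathrm{Var}\,Z=O(N^{-2})$ and $P(\mathcal G)\to1$. Also $q(D_\xi)=O(N^{-2})$ on $\mathcal G$. So Lemma 6.1 applies to $m_1$ bags.

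On $\mathcal G$, averages over random members of a group agree with expectations over states up to $o(1)$. In particular $Z=1+o(1)$. By (7), the frequencies of $D_\xi$ are $1+o(1)$ times the frequencies $p_x$ of $D$. Thus $2p_x+1/n$ is a 3-profile that does not depend on $\xi$.

**Classifiers.** Draw a uniform sign $\theta$. The class consists of two classifiers, which predict $\theta\tilde y$ and $-\theta\tilde y$ on $X_r$, and $+1$ elsewhere. The one that is correct on $X_r$ is called $h^*$. Finding it amounts to finding $\theta$, and the wrong choice has regret $1/2$.

### 7.2 Generalized bags identify the best classifier

**Lemma 7.1.** *For large $N$, $\xi\in\mathcal G$ and $u\in[0,1]^n$, we have $\mathrm{Reg}(h^*,u)\le1320\,r^3\,\mathrm{res}_{D_\xi}(u)$.*

*Proof.* Write $v=2u-1$ and $\mathrm{res}=\mathrm{res}_{D_\xi}(u)$. Let $a_i$ be half the difference between the averages of $v$ on the positive and on the negative instances of $X_i$. Up to $o(1)$, this is the average of $\tilde y_xv_x$ on $X_i$. Singletons have probability at least $1/(2K)$, so
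$$a_0\ge1-4K\,\mathrm{res}-o(1).$$

A bag has kind $(i,j)$ and common state $\omega$ with probability at least $\varpi(\omega)/(2K)$. Let $E_{ij}(\omega)$ be the conditional mean of $\sum_{x\in B}v_x$. Since $|\bar u(B)-1/2|\ge|\sum_{x\in B}v_x|/32$,
$$\sum_{i,j,\omega}\varpi(\omega)|E_{ij}(\omega)|\le64K\,\mathrm{res}.\tag{10}$$

Fix $i$ and $\omega$. Let $z_j\in[-1,1]$ be $(-1)^j/2$ times the difference between the averages of $v$ on the instances of $V_{i,j}$ with states $\omega$ and $-\omega$. Put $z_0=0$. Each member of a bag is uniform among the instances with its group and state. Therefore
$$\frac{(-1)^j}2\big[E_{ij}(\omega)-E_{ij}(-\omega)\big]=2\Delta z_j-(\Delta\sigma_j+\Delta\tau_j)a_{i-1}-(\Delta\sigma_j-\Delta\tau_j)a_i.$$
The right sides sum over $j$ to $2z_J-\sigma_J(a_{i-1}+a_i)-\tau_J(a_{i-1}-a_i)$. When $|\tau_J|=2J$, this gives
$$2J|a_{i-1}-a_i|\le4+\frac12\sum_j\big(|E_{ij}(\omega)|+|E_{ij}(-\omega)|\big).$$
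Average over these states, which have total mass $1/(4J^2)$, and sum over $i$. By (10),
$$|a_0-a_r|\le2r/J+128JK\,\mathrm{res}.$$

So the average $\bar a$ of $\tilde y_xv_x$ on $X_r$ is at least $1/2-o(1)-132JK\,\mathrm{res}$. Finally $\mathrm{Reg}(h^*,u)=(-\bar a)_+/2$ and $JK\le20r^3$. □

### 7.3 Small trees carry no information

**Lemma 7.2.** *Let $\mathbf R$ be a forest whose components have fewer than $t$ bags. Under $M(\cdot,\mathbf R)$, the joint measure of the signs on $X_0\cup X_r$ is unchanged by negating those on $X_r$.*

*Proof.* It suffices to show that
$$\mathbb E\Big[\prod_{x\in T}\tilde y_x\prod_i\psi_{R_i}\Big]=0\tag{11}$$
whenever $T\subseteq X_0\cup X_r$ and $|T\cap X_r|$ is odd.

Group the non-singleton bags into *clusters*, connected through shared auxiliary instances. The weight of a bag with $a$ auxiliary members vanishes unless they have a common state $\omega$. In that case it equals
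$$\varpi(\omega)^{1-a}\sum_Ic_I(\omega)\prod_{x\in I}\tilde y_x.$$
Here $I$ ranges over the sets of its inputs and outputs, and $c_I(\omega)$ is the conditional mean of $\prod_{x\in I}\tilde y_x$ under the planted law. Thus $c_\emptyset=1$ and $c_I(-\omega)=(-1)^{|I|}c_I(\omega)$. A single input has coefficient $\mathrm{in}_j/\ell_j$, and a single output has coefficient $\mathrm{out}_j/\ell_j$.

A cluster is a tree, so it has $1+\sum(a-1)$ auxiliary instances, the sum being over its bags. Integrating out their states cancels the powers of $\varpi$ and leaves one expectation over $\omega\sim\varpi$.

Expand (11) by choosing a set $I$ for each bag. Join each cluster to its chosen layer instances. The resulting graph is a forest, since it arises from the incidence graph by contractions and deletions. A nonzero term must have three properties:

1. Every cluster has even degree, by the symmetry of $\varpi$.
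2. No cluster has exactly one chosen input and one chosen output, by (9).
3. The layer instances of odd degree are exactly those in $T$.

Each component has an even number of vertices of odd degree. Since $|T\cap X_r|$ is odd, some component meets both $X_0$ and $X_r$. It therefore contains an instance of $X_{r/2}$, which we take as its root.

All leaves lie in $X_0\cup X_r$. So every path from the root to a leaf changes layer at $r/2$ or more clusters. By properties 1 and 2, each of these clusters has degree at least 4, and hence at least 3 children. A random descent from the root thus reaches each leaf with probability at most $3^{-r/2}$, and there are at least $3^{r/2}$ leaves. They lie in one component of $\mathbf R$, which must have at least $t$ bags. This is a contradiction, so every term vanishes. □

*Proof of Theorem 4.5.* Under the template $D$, a random bag meets any fixed bag with probability $O(1/N)$. Take a union bound over trees on $t$ of the $m_1$ bags. A component with $t$ or more bags then occurs with probability $O(m_1^t/N^{t-1})$, which is at most $\gamma$ when $c'$ is small.

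By Lemma 6.1, $Q$ is within $\ell_1$ distance $7\gamma$ of the restriction of $M$ to forests with no such component. The learner's input is a function of $\mathbf R$, $\tilde y|_{X_0}$ and $\theta\tilde y|_{X_r}$. By Lemma 7.2, its laws for $\theta=1$ and $\theta=-1$ are within total variation distance $7\gamma$. So any guess of $\theta$ from at most $m_1$ bags is wrong with probability at least $0.49$.

For general $d$, take $d$ independent copies of the construction on disjoint sets of instances, and draw each bag from a uniformly random copy. The class contains all $2^d$ combinations of the classifiers. The profiles, divided by $d$, form a 3-profile. Regret and residual are both averages over the copies. Hence Lemma 7.1 gives $\mathrm{Reg}^*_\varepsilon\le1320r^3\varepsilon\le1/100$.

Choose $c_r$ so that the learner has at most $dm_1/100$ bags. A given copy then receives at most $m_1$ of them with probability at least $0.99$. The other copies are independent of it, so the learner errs on it with probability at least $0.48$. Each error costs $1/(2d)$. The expected regret therefore exceeds $1/5$, and the same holds for some fixed outcome of the construction. □

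## 8 CONCLUSION

Generalized bags were introduced as one way of obtaining a well-conditioned loss. We have shown that the best bound they prove can be attained from $o(n)$ samples of any bag distribution. When small bags rarely share two instances, no other method can certify more from $o(n)$ samples. Attaining the bound can require trees of exponentially many overlapping bags.

These results concern sample complexity. The constants are large, and the learner searches exhaustively over mixtures from the model class. For exact proportions, our bounds leave the gap between $\Phi_0$ and $\Phi_\varepsilon$, which (2) closes when a positive reporting error must be tolerated. It remains open to characterize the best guarantee when small bags often share several instances, and to find the exact power of $1/\varepsilon$ in $\log t$.

## References

L. Applebaum, T. Dick, C. Gentile, H. Kaplan, and T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145, 2025.

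A. Azarmehr, S. Behnezhad, and S. Ferrante. Single-pass streaming CSPs via two-tier sampling. arXiv:2604.01575, 2026.

R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, and A. Muñoz Medina. Easy learning from label proportions. In *NeurIPS*, 2023.

R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, and U. Stemmer. Nearly optimal sample complexity for learning with label proportions. In *ICML*, 2025.

O. D. Duncan and B. Davis. An alternative to ecological correlation. *American Sociological Review*, 18, 1953.

Y. Fei, D. Minzer, and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.

R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53(3), 2006.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

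M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 102, 2009.

G. Li, L. Chen, A. Javanmard, and V. Mirrokni. Optimistic rates for learning from label proportions. In *COLT*, 2024.

D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*, 3, 2007.

T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu, and M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262, 2026.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), 2003.

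G. Patrini, R. Nock, T. Caetano, and P. Rivera. (Almost) no label no cry. In *NeurIPS*, 2014.

P. Peng and C. Sohler. Estimating graph parameters from random order streams. In *SODA*, 2018.

N. Quadrianto, A. Smola, T. Caetano, and Q. Le. Estimating labels from label proportions. *J. Mach. Learn. Res.*, 10, 2009.

R. Saket, A. Raghuveer, and B. Ravindran. On combining bags to better learn from label proportions. In *AISTATS*, 2022.

C. Scott and J. Zhang. Learning from label proportions: A mutual contamination framework. In *NeurIPS*, 2020.

N. G. Singer, M. Tulsiani, and S. Velusamy. Optimal single-pass streaming lower bounds for approximating CSPs. arXiv:2604.08731, 2026.

Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In *STOC*, 2011.

F. X. Yu, K. Choromanski, S. Kumar, T. Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.
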